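# Online Network Design with (Dis)economies of Scale: A Deterministic $O(\log n\log\log n)$-Competitive Algorithm for Uniform Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—In uniform network design with (dis)economies of scale, each of $k$ demands is assigned a single path in an undirected $n$-node network, and a link $e$ with load $x>0$ costs $c_e(\sigma+x^\alpha)$. The parameters $\sigma>0$ and $\alpha>1$ are common to all links. For constant $\alpha$, Andrews, Antonakopoulos and Zhang [1] gave the first polylogarithmic approximation. Antoniadis et al. [2] lowered the ratio to $O(\log^\alpha k)$ and gave a randomized online algorithm with ratio $\tilde O(\log^{3\alpha+1}k)$.**

**We obtain the ratio $O(\log n\log\log n)$ for every constant $\alpha>1$, with an algorithm that is both deterministic and online. The network is known in advance, while demands of arbitrary bandwidth arrive one at a time and are never rerouted. Since every deterministic online algorithm has ratio $\Omega(\log n)$, the guarantee is optimal up to an $O(\log\log n)$ factor.**

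**The algorithm maintains an online Steiner forest and computes one shortest path per demand, under congestion prices plus an additive penalty on links not yet bought. Our main technical result bounds the purchases made by this rule, whatever the order of the demands.**

***Index Terms*—online algorithms; energy-efficient routing; diseconomies of scale; girth.**

## I. Introduction

We study the routing of traffic through links whose cost depends on their load. A link costs nothing when switched off, incurs a startup cost when switched on, and then grows more expensive at a superlinear rate. This is a standard model for the energy consumed by speed-scalable equipment. The startup cost rewards a routing that uses few links, whereas the superlinear term rewards one that uses many.

Andrews, Antonakopoulos and Zhang [1] proved that the two effects can be balanced to within a polylogarithmic factor. Their algorithm selects a cheap subnetwork that carries the traffic with polylogarithmic congestion, and the sharper algorithm of Antoniadis et al. [2] follows a similar plan. The congestion is then raised to the power $\alpha$, the exponent of the cost function. When demands arrive online, further logarithmic factors are raised to the same power.

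In this paper we show that essentially one logarithmic factor suffices, for every constant $\alpha$, without randomization and without knowledge of future demands.

### A. Model and Results

The network is a simple undirected graph $G=(V,E)$ with $n\ge4$ nodes. Demand $i$, for $1\le i\le k$, has terminals $s_i,t_i$ that are connected in $G$, and a bandwidth $\mathsf{dem}_i>0$. It must be routed along one path. The *load* $\ell_e$ is the total bandwidth routed through link $e$, and we minimize $\sum_ef_e(\ell_e)$, where

$$f_e(x)=\begin{cases}0&\text{for }x=0\\ c_e(\sigma+x^\alpha)&\text{for }x>0\end{cases}\tag{1}$$

with $c_e\ge0$, $\sigma>0$ and $\alpha>1$. This is the *uniform* problem of [1]. We write $\mathsf{opt}$ for its optimal cost. Logarithms are to base 2, and we count the evaluation of a power as one arithmetic operation.

In the *online* problem, $G$ and the cost functions are given at the outset. Each demand must be routed irrevocably before the next one is revealed. An algorithm is $\beta$-*competitive* if its cost is at most $\beta\cdot\mathsf{opt}$ on every sequence of demands.

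Our main result, Theorem 9, is a deterministic polynomial-time online algorithm with competitive ratio

$$O\big(\alpha\log n\log\log n+(4\alpha)^\alpha\big),$$

where the hidden constant is absolute. The ratio depends neither on $k$ nor on the bandwidths.

For constant $\alpha$, this is within an $O(\log\log n)$ factor of the best possible. With unit demands and $\sigma\ge k^\alpha$, a routing costs between $\sigma$ and $2\sigma$ times the sum of $c_e$ over the links it uses. Hence the $\Omega(\log n)$ lower bound of Imase and Waxman [3] for deterministic online Steiner tree applies. We do not close the remaining gap.

The same method gives an online bicriteria algorithm for the *capacitated network design problem* of [1]. There, all links have capacity $q$, and link $e$ costs $c_e$ if used. Suppose that the costs are positive and within a factor $U$ of each other, and that a feasible routing exists. We then pay $O(\log n\log\log n)$ times the optimum and exceed the capacity by a factor $O(\log(nU))$; see Theorem 8.

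### B. Related Work

For constant $\alpha$, the guarantees for the uniform problem compare as follows. Here $D$ is the total bandwidth, and $\tilde O$ hides powers of $\log\log k$.

| Source | Ratio | Setting |
|---|---|---|
| Andrews et al. [1] | $\operatorname{polylog}(n,D)$ | offline, randomized |
| Antoniadis et al. [2] | $O(\log^\alpha k)$ | offline, randomized |
| Antoniadis et al. [2] | $\tilde O(\log^{3\alpha+1}k)$ | online, randomized |
| This paper | $O(\log n\log\log n)$ | online, deterministic |

The bounds of [2] are in terms of $k$, and ours is in terms of $n$. Ours is asymptotically smaller than both whenever $k\ge n^{\Omega(1)}$, while theirs can be smaller when there are very few demands.

For a single sink, Bansal et al. [4] gave a constant approximation and a randomized $O(\log^{2\alpha+1}n)$-competitive algorithm. Krishnaswamy et al. [5] obtained polylogarithmic approximations when costs are incurred at nodes. Our problem is hard to approximate within $\log^{1/4-\varepsilon}n$ unless NP has quasi-polynomial randomized algorithms [6], [7]. Another line of work [8], [9], [10] treats non-uniform costs and more general requests. For the cost function (1) and integer bandwidths, its ratios grow linearly with $\sigma^{1/\alpha}$.

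Several of our ingredients are borrowed. A Steiner forest serves as a backbone in [1] and [2]. Lemma 2 adapts the standard analysis of greedy routing under convex costs [10], [11], [12], and Theorem 8 uses the exponential prices of Aspnes et al. [13]. Mansour and Peleg [14] connected startup costs with light spanners. Bounding greedy purchases through girth is due to Althöfer et al. [15], and scale-by-scale online versions appear in [16], [17], [18]. Sums of diameters are used as a potential for light spanners in [19]. Our use of the growth of balls is in the spirit of [20].

### C. A Hard Example

The following instance shows where a factor $\log^\alpha n$ comes from. Take a ring of $n$ nodes, and add an express link between every two nodes that are $t=\lceil\log n\rceil$ steps apart. Let $\sigma=1$ and $c_e=1$ throughout, and place a unit demand between the endpoints of every link. Routing each demand on its own link costs $4n$.

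The ring is a light spanner of stretch $t$, so it would be a reasonable purchase if $\alpha$ were 1. However, any routing confined to the ring has average load at least $t$, and therefore costs at least $nt^\alpha$. A detour must be judged by the congestion it meets as well as by its length.

Judging by congestion alone also fails, as the parallel-link instance discussed in [1] shows. Take $m$ parallel links of cost $1+x^2$, and $m$ demands of bandwidth $1/\sqrt m$. Always choosing a least loaded link switches on all $m$ links, although the optimal cost is $O(\sqrt m)$.

## II. Overview

We keep a set $H$ of bought links, which contains an online Steiner forest for the demands seen so far. Every link has a *price* that increases with its load. A link $e$ outside $H$ carries in addition a *penalty* $\tau c_e$, where $\tau=\Theta(\log n\log\log n)$. Each demand takes a shortest path and buys the links on it.

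Since the penalty is added to the price, it enters the usual greedy analysis only linearly. The load-dependent cost is therefore $O(\tau)\,\mathsf{opt}$ for constant $\alpha$. The main task is to bound the cost of $H$.

A purchase of cost $r$ is made only if every alternative has length at least $\tau r$. Purchases of similar cost thus form a graph of large girth. A standard count then suggests that they cost an $O(\log n/\tau)$ fraction of the total price of $H$. Unfortunately, there are $\Theta(\log n)$ scales of cost, and they may be interleaved in any order. Summing over them would require $\tau=\Omega(\log^2n)$.

To do better, we distinguish two kinds of purchases. If little of $H$ lies near a purchase, the girth argument runs in a neighborhood of polylogarithmic size, and it loses only $\log\log n$ at each scale. If much of $H$ lies nearby, we accept the loss of $\log n$. We show, however, that each point of $H$ needs to be charged at only $O(\log\log n)$ scales, namely those close to the radius at which its neighborhood first becomes crowded. Both kinds then contribute $O(\log n\log\log n)$ in total.

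## III. The algorithm

Let $\tau$ be the least power of two that is at least $C\log n\log\log n$, where $C$ is a sufficiently large absolute constant. Powers of two may have negative exponents. For weights $c_e$ and a set $J$ of links, we write $c(J)=\sum_{e\in J}c_e$. A set of links is also regarded as a subgraph containing every node.

### A. Preprocessing

*a) Normalizing loads:* Let $d_i=\mathsf{dem}_i/\sigma^{1/\alpha}$, and divide the objective by $\sigma$. From now on demand $i$ has bandwidth $d_i$, and a link with load $x>0$ costs $c_e(1+x^\alpha)$.

*b) Removing free links:* A link with $c_e=0$ is free at any load. We contract all such links and discard loops. Thus $c_e>0$ everywhere, and there are at most $n$ nodes and $n^2$ links, some of which may be parallel.

*c) Maintaining a Steiner forest:* We use the following result of Berman and Coulston.

**Theorem 1** ([21])**.** *There is a deterministic polynomial-time online algorithm that receives node pairs in an undirected graph with link weights, and buys links so that every pair received is connected. After $j$ pairs, the weight bought is $O(\log(j+1))$ times that of a minimum Steiner forest for these pairs.*

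We run this algorithm with weights $c_e$, and denote its purchases by $F$. We pass it only those pairs that $F$ does not yet connect, so it receives fewer than $n$ pairs. The links of an optimal routing connect all the pairs, and hence

$$c(F)=O(\log n)\,\mathsf{opt}.\tag{2}$$

### B. Routing with a penalty

Initially $H$ and $F$ are empty and all loads are zero. Each demand is handled by Procedure 1.

**Procedure 1** Routing of demand $i$

```
if F does not connect s_i and t_i then
    pass (s_i, t_i) to the algorithm of Theorem 1
H ← H ∪ F
for each link e do
    len(e) ← c_e (1 + (ℓ_e + d_i)^(α−1))
    if e ∉ H then len(e) ← len(e) + τ c_e
P_i ← a shortest s_i–t_i path under len
route demand i on P_i, adding d_i to the load of its links
H ← H ∪ P_i
```

In the analysis, $\ell_e$ denotes the final load. Define

$$\Phi=\sum_ec_e\left(\ell_e+\ell_e^\alpha/\alpha\right).$$

**Lemma 2.** $\Phi\le2\left(1+\tau+(4\alpha)^{\alpha-1}\right)\mathsf{opt}$.

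*Proof:* Let $P_i^*$ and $\ell_e^*$ be the paths and loads of an optimal routing. The derivative of $x+x^\alpha/\alpha$ is the increasing function $1+x^{\alpha-1}$. Thus demand $i$ raises $\Phi$ by at most $d_i\operatorname{len}(P_i)\le d_i\operatorname{len}(P_i^*)$. Since $d_i\le\ell_e^*$ for $e\in P_i^*$, summing over $i$ gives

$$\Phi\le\sum_ec_e\ell_e^*\left(1+\tau+(\ell_e+\ell_e^*)^{\alpha-1}\right).$$

If $\ell_e^*\le\ell_e/(3\alpha)$, then $\ell_e^*(\ell_e+\ell_e^*)^{\alpha-1}\le\ell_e^\alpha/(2\alpha)$, because $(1+\frac1{3\alpha})^{\alpha-1}<\frac32$. Otherwise $\ell_e+\ell_e^*\le4\alpha\ell_e^*$, and the same product is at most $(4\alpha)^{\alpha-1}(\ell_e^*)^\alpha$.

Both $\sum_ec_e\ell_e^*$ and $\sum_ec_e(\ell_e^*)^\alpha$ are at most $\mathsf{opt}$, the former since $x\le1+x^\alpha$. Consequently,

$$\Phi\le\Phi/2+\left(1+\tau+(4\alpha)^{\alpha-1}\right)\mathsf{opt}.\qquad\blacksquare$$

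### C. Bounding the purchases

The next statement does not involve loads. Fix numbers $y_e\ge c_e$ for all links, and let $H$ grow from the empty set by steps of two types, in any order.

- An *external step* adds arbitrary links.
- A *greedy step* chooses two nodes that are already connected in $H$, and prices $p_e\in[0,y_e]$. It adds a simple shortest path between the two nodes, where link $e$ has length $p_e$ if $e\in H$, and $p_e+\tau c_e$ otherwise.

Let $Y=y(H)$ for the final $H$. Let $X$ be the sum of $c_e$ over the links first added by greedy steps.

**Lemma 3.** $X\le Y/8$.

We prove this in four steps. Regard each link $e$ of $G$ as a line segment of length $y_e$, so that we may speak of points inside links. Let $\operatorname{dist}$ be the resulting distance on all of $G$, and let $B(u,R)$ be the closed ball of radius $R$ around a point $u$. The *mass* $\nu(S)$ of a set $S$ of points is the length of the part of $S$ that lies on the final $H$. The total mass is $Y$.

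*a) Step 1:* We first reduce the problem to counting objects that we call *chords*. A chord $h$ has two end nodes $a_h,b_h$, a size $r_h\in(0,Y]$, and an associated subgraph $H_h\subseteq H$.

Stretch every link outside $H_h$ uniformly to length $y_e+\tau c_e$, and call the resulting distance $\operatorname{dist}_h$. Since $c_e\le y_e$,

$$\operatorname{dist}\le\operatorname{dist}_h\le2\tau\operatorname{dist}.\tag{3}$$

**Lemma 4.** *There is a sequence of at most $n^2$ chords, with increasing subgraphs $H_h$, such that*

$$X\le Y/16+3\sum_hr_h,$$

*and every chord $h$ has the following properties:*

1) *$a_h$ and $b_h$ are connected in $H_h$;*
2) *the final $H$, and $H_{h'}$ for every later chord $h'$, contain an $a_h$–$b_h$ path of $y$-length at most $144r_h$;*
3) $\operatorname{dist}_h(a_h,b_h)\ge\tau r_h$.

*Proof:* Consider a greedy step with path $P$. We add its missing links in *batches*.

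Let $e_1,\dots,e_m$ be the links of $P$ that are still missing, in order along $P$. Let $K_0,\dots,K_m$ be the components of the current $H$ such that $e_j$ leads from $K_{j-1}$ to $K_j$. Isolated nodes count as components. The ends of $P$ are connected, so $K_m=K_0$.

Take the least $j$ such that $K_j=K_i$ for some $i<j$. The next batch is $e_{i+1},\dots,e_j$. It joins the distinct components $K_i,\dots,K_{j-1}$ in a ring. We add it, and repeat until $P\subseteq H$.

The *diameter* of a component is the largest $y$-distance within that component between two of its nodes. In each ring, mark $K_i$ and the two components of largest diameter (a ring with one component has just that one marked). Let $T$ be the sum of all diameters in the ring, and $S$ the sum over its unmarked components. Let $x$ and $w$ be the $c$-weight and the $y$-weight of the batch.

Consider two nodes in different components of the ring. The two ways around the ring between them have total length at most $w+T+(T-S)$. Indeed, only their own two components are traversed twice, and the two largest diameters sum to at most $T-S$. Two nodes in the same component are within distance $T-S$. The merged component therefore has diameter at most $T+(w-S)/2$.

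Now follow the sum of the diameters of all components of $H$. It starts at zero and is never negative. A batch raises it by at most $(w-S)/2$, and an external link $e$ raises it by at most $y_e$. Summing over all batches gives $\sum S\le2Y$, and thus $\sum(w+S)\le3Y$. It follows that the batches with $w+S>48x$ contribute at most $Y/16$ to $X$.

Each remaining batch yields one chord. The marked components split its links into at most three consecutive runs. Choose a run of largest $c$-weight, and let $r_h\ge x/3$ be that weight. Let $a_h$ and $b_h$ be the first and last nodes of this run along $P$. We add the other runs first, and let $H_h$ be the subgraph just before the chosen run is added.

The rest of the ring gives property 1. The chosen run, joined up through the unmarked components that it visits, gives a path of $y$-length at most $w+S\le48x\le144r_h$. This is property 2.

For property 3, start from the lengths under which $P$ was chosen, and remove the penalty from the links of $P$ that lie in $H_h$. This shortens $P$ by at least as much as it shortens any other simple path, so $P$ remains shortest. Its subpath from $a_h$ to $b_h$ is then shortest as well, and still carries a penalty of at least $\tau r_h$. Raising each $p_e$ to $y_e$ cannot decrease the distance. ∎

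Chords of size less than $Y/(100n^2)$ have total size at most $Y/100$. We divide the others into $O(\log n)$ classes. For a power of two $r$, *class $r$* consists of those with $r\le r_h<2r$.

*b) Step 2:* Let $A$ be any set of chords of class $r$. Let $\gamma\ge1$ be an integer with $\tau\ge3168\gamma$, and set

$$\rho=\frac{\tau r}{11\gamma}\ge288r.$$

In particular, the path of property 2 has length at most $\rho$ for every chord of $A$.

Scan the chords of $A$ in order, and consider the two ends of each chord $h$ in turn. If an end $v$ is within $\operatorname{dist}_h$-distance $2\rho$ of an existing *center*, assign it to such a center. Otherwise make $v$ a center, assign it to itself, and give it the *territory*

$$Z_v=\{u:\operatorname{dist}_h(v,u)\le\rho\}.$$

Let $N$ be the number of centers. They are distinct nodes, so $N\le n$. Let $\Gamma$ be the multigraph on the centers that has one edge for each chord of $A$, joining the centers assigned to its ends.

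**Lemma 5.** *The territories are disjoint, and each has mass at least $\rho$. If every center has at most $2^\gamma$ centers within $\gamma$ hops in $\Gamma$, then*

$$\sum_{h\in A}r_h\le\frac{44\gamma}{\tau}\,\rho N.$$

*Proof:* The distances $\operatorname{dist}_h$ can only decrease along the sequence. If two territories met, the later center would have been within $2\rho$ of the earlier one when it was scanned, which is impossible.

Suppose that $v$ became a center as an end of $h$. By property 1, $H_h$ contains a simple path from $v$ to the other end of $h$. By property 3, that end is at $\operatorname{dist}_h$-distance at least $\tau r>\rho$ from $v$. The links of the path are not stretched, so its initial part of length $\rho$ lies in $Z_v$. Hence $\nu(Z_v)\ge\rho$.

Next, take a cycle of $\Gamma$ with $g\ge1$ edges, and let $h$ be its latest chord. Going around the cycle, we connect $a_h$ to $b_h$ by $g-1$ earlier chords and $2g$ moves between an end and its center. Under $\operatorname{dist}_h$, each earlier chord contributes at most $\rho$, and each move at most $2\rho$. Therefore

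$$11\gamma\rho=\tau r\le\operatorname{dist}_h(a_h,b_h)\le5g\rho,$$

and so $g>2\gamma$.

Suppose that $|A|>2N$. Repeatedly deleting vertices of degree at most 2 then leaves a nonempty subgraph of $\Gamma$ with minimum degree at least 3. From any vertex of this subgraph there are at least $3\cdot2^{\gamma-1}$ non-backtracking walks of $\gamma$ edges. They end at distinct centers, because no cycle has $2\gamma$ or fewer edges. This contradicts the hypothesis.

Thus $|A|\le2N$, and the total size is at most $4rN=44\gamma\rho N/\tau$. ∎

*c) Step 3:* Call a chord $h$ of class $r$ *dense* if

$$\nu\big(B(a_h,\tau r)\big)\ge2\tau^3r,$$

and *sparse* otherwise. We apply Step 2 to the two kinds separately, with $\gamma=3\log\tau$ for sparse chords and $\gamma=\lceil\log n\rceil$ for dense ones. Both values satisfy $\tau\ge3168\gamma$ when $C$ is large.

**Lemma 6.** *The sparse chords of all classes have total size $O(Y\log n\log\tau/\tau)$.*

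*Proof:* Let $A$ consist of the sparse chords of class $r$. Consider a center $v$, which is an end of some $h\in A$. We have $\operatorname{dist}(a_h,v)\le\rho$, and centers adjacent in $\Gamma$ are within distance $5\rho$ of each other. Since $(5\gamma+2)\rho\le\tau r$, the territories of all centers within $\gamma$ hops of $v$ lie in $B(a_h,\tau r)$. The number of these centers is therefore at most

$$2\tau^3r/\rho=22\gamma\tau^2\le\tau^3=2^\gamma.$$

Lemma 5 applies, and $\rho N\le Y$ by disjointness. So the class contributes at most $132\,Y\log\tau/\tau$. Summing over the $O(\log n)$ classes proves the claim. ∎

*d) Step 4:* For a point $u$ in the interior of a link of $H$, let $\theta(u)$ be the least power of two $R$ such that

$$\nu\big(B(u,R)\big)\ge\tau^2R,$$

or $\infty$ if there is none. This is well defined, since the mass equals $2R$ for all small $R$.

We say that $u$ is *old* for class $r$ if $\theta(u)\le r/(8\tau)$, and *young* if $r/(8\tau)<\theta(u)\le2\tau r$. Let $Y_r$ be the mass of the points that are young for class $r$. A point is young for at most $2\log\tau+4$ classes, and hence

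$$\sum_rY_r\le(2\log\tau+4)\,Y.\tag{4}$$

We also need the Vitali covering lemma. It states that every family of closed real intervals of positive and bounded lengths has a countable disjoint subfamily whose fivefold enlargements cover the union of the family.

**Lemma 7.** *The dense chords of all classes have total size $O(Y\log n\log\tau/\tau)$.*

*Proof:* Let $A$ consist of the dense chords of class $r$. The hypothesis of Lemma 5 holds, because $N\le n\le2^\gamma$. We claim that every territory either contains young points of mass at least $\rho/4$, or has total mass at least $\tau\rho/80$.

Suppose that $v$ became a center as an end of $h$, and write $\psi(u)=\operatorname{dist}_h(v,u)$. Follow a simple path in $H_h$ from $v$ toward the other end of $h$, and let $Q$ be its part up to the first point at which $\psi=\rho/2$. Then $Q\subseteq Z_v$.

Every $u\in Q$ has $\operatorname{dist}(u,a_h)\le2\rho\le\tau r$, so $B(u,2\tau r)$ contains $B(a_h,\tau r)$. Since $h$ is dense, this ball has mass at least $\tau^2\cdot2\tau r$. Thus every point of $Q$, apart from finitely many nodes, is young or old.

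Assume that the young points of $Q$ have mass less than $\rho/4$. The function $\psi$ is 1-Lipschitz along $Q$ and maps it onto $[0,\rho/2]$. The image of the old points of $Q$ therefore has measure at least $\rho/4$. For each such point $u$, define

$$I_u=\big[\psi(u)-2\tau\theta(u),\ \psi(u)+2\tau\theta(u)\big].$$

By (3), $\psi$ maps $B(u,\theta(u))$ into $I_u$. Since $2\tau\theta(u)\le r/4\le\rho/4$, this ball lies in $Z_v$.

The covering lemma provides old points $u_1,u_2,\dots$ whose intervals are disjoint and which satisfy $\sum_j20\tau\theta(u_j)\ge\rho/4$. Their balls are then disjoint as well, so

$$\nu(Z_v)\ge\sum_j\tau^2\theta(u_j)\ge\tau\rho/80.$$

This proves the claim.

As the territories are disjoint, the claim gives $\rho N\le4Y_r+80Y/\tau$. By Lemma 5, class $r$ contributes at most

$$\frac{44\lceil\log n\rceil}{\tau}\left(4Y_r+\frac{80Y}{\tau}\right).$$

We sum over the $O(\log n)$ classes, using (4) and $\tau\ge\log n$. ∎

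*Proof of Lemma 3:* By the choice of $\tau$, we have $\log n\log\tau/\tau=O(\log C/C)$. For large $C$, Lemmas 6 and 7 thus bound the total size of the sparse and dense chords by $Y/100$. The small chords set aside in Step 1 add at most $Y/100$. Lemma 4 now yields

$$X\le Y/16+6Y/100<Y/8.\qquad\blacksquare$$

### D. Wrapping up

*1) Capacitated network design:* Scale the bandwidths so that $q=1$. Feasibility then implies $d_i\le1$. We run Procedure 1 with the price $c_e(1+(\ell_e+d_i)^{\alpha-1})$ replaced by $c_e(3/2)^{\ell_e}$, evaluated at the current load.

Let $E^*$ be the set of links used by an optimal feasible routing, and let $\Phi^\circ=\sum_ec_e\big((3/2)^{\ell_e}-1\big)$. For $0\le d\le1$ we have $(3/2)^d-1\le d/2$, so demand $i$ raises $\Phi^\circ$ by at most $\frac12d_i\operatorname{len}(P_i)$. Comparing with the optimal paths, whose loads are at most 1, we find

$$\Phi^\circ\le\frac12\sum_{e\in E^*}c_e\big((3/2)^{\ell_e}+\tau\big)\le\frac12\big(\Phi^\circ+(1+\tau)\,c(E^*)\big).$$

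Thus $\Phi^\circ\le(1+\tau)\,c(E^*)$. In particular, $(3/2)^{\ell_e}\le1+(1+\tau)n^2U$ for every link.

Now apply Lemma 3 with $y_e=c_e(3/2)^{\ell_e}$, treating the additions to $F$ as external steps. Since $Y=c(H)+\Phi^\circ$, we obtain

$$c(H)\le c(F)+\big(c(H)+\Phi^\circ\big)/8.$$

As in (2), $c(F)=O(\log n)\,c(E^*)$, and so $c(H)=O(\tau)\,c(E^*)$.

**Theorem 8.** *Consider capacitated network design in an undirected graph with common capacity $q$ and positive link costs within a factor $U$ of each other. On every feasible instance, a deterministic polynomial-time online algorithm routes all demands at $O(\log n\log\log n)$ times the optimal cost, with load $O(q\log(nU))$ on each link.*

*2) (Dis)economies of scale:* We return to Procedure 1 as stated, and apply Lemma 3 with

$$y_e=c_e\left(1+(\ell_e+1/\alpha)^{\alpha-1}\right).$$

The routing of a demand with $d_i\le1/\alpha$ is a greedy step. Indeed, its terminals are already connected by $F\subseteq H$, and its prices are at most $y_e$.

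The additions to $F$ and the routing of larger demands are treated as external steps. A link used by a larger demand has load more than $1/\alpha$, so such links have total $c$-weight at most $\alpha\Phi$.

Since $\ell_e+1/\alpha\le(1+1/\alpha)\max\{1,\ell_e\}$ and $(1+1/\alpha)^{\alpha-1}<3$, we have $y_e\le c_e(4+3\ell_e^\alpha)$. Hence $Y\le4c(H)+3\alpha\Phi$, and Lemma 3 gives

$$c(H)\le c(F)+\alpha\Phi+\frac{4c(H)+3\alpha\Phi}{8}.$$

It follows that $c(H)\le2c(F)+3\alpha\Phi$. The cost of the routing is at most

$$c(H)+\sum_ec_e\ell_e^\alpha\le2c(F)+4\alpha\Phi.$$

Together with (2) and Lemma 2, this proves our main result.

**Theorem 9.** *Network design in an undirected $n$-node graph, with the uniform cost function (1) and arbitrary bandwidths, has a deterministic polynomial-time online algorithm with competitive ratio*

$$O\big(\alpha\log n\log\log n+(4\alpha)^\alpha\big).$$

*For every constant $\alpha>1$, the ratio is $O(\log n\log\log n)$.*

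## IV. Conclusion

For every constant $\alpha>1$, the deterministic competitive ratio of uniform network design with (dis)economies of scale lies between $\Omega(\log n)$ and $O(\log n\log\log n)$. The exponent of the cost function therefore has no effect on the exponent of the logarithm. Our bound on purchases, Lemma 3, uses only an upper bound on each price, which is why it serves for both polynomial costs and hard capacities.

Two questions remain open. The first is whether the factor $\log\log n$ can be removed online. The second is whether $n$ can be replaced by $k$. Our proof uses $n$ to bound both the number of centers and the number of classes, and even a few paths may produce many chords.
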